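# Quantum Set Intersection with Few Alternations Between the Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intersection algorithm of Salman, Even and Baram changes oracle after every call. We determine the number of calls needed when they must be grouped into $R$ rounds, each using one oracle. For two subsets of $N$ patterns with one common element, fixed success probability $0<p<1$, and $2\le R=o(N^{1/4})$, the optimum is $(1+o(1))N\sin^2\frac{\arcsin\sqrt p}{2(R-1)}$. This quantity was previously known up to polylogarithmic factors. For two sets of known sizes between $2r$ and $N/3$, with a known number $r$ of common elements, we find all attainable pairs of oracle budgets up to constant factors. For $s$ sets with one common element, oracles visited in an order fixed in advance, and $s^4\le R\le N^{1/4}$, we prove that the bounded-error optimum is $\Theta(s^{5/2}\log^2 s\cdot N/R^2)$.

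## I. INTRODUCTION

Set intersection asks for a pattern that belongs to each of several sets. The sets lie in a universe of $N$ patterns, and a set $K$ is accessible only through its phase oracle $I_K=I-2\sum_{y\in K}|y\rangle\langle y|$.

Salman, Even and Baram [SEB] base an associative memory on this task, with a memory set $M$ and a query set $K$. They avoid building an oracle for $K\cap M$ by applying the Grover iterators of $K$ and $M$ in turn. For $r=|K\cap M|$, their algorithm makes $\Theta(\sqrt{N/r})$ calls and as many changes of oracle. The order of the number of calls is optimal [BBHT98]. The number of changes, which matters when the oracles are held in different places or must be loaded separately, is not.

Grover [Gro02] reduced the number of changes to $O(\sqrt{|K|})$ for $r=1$. Magniez and Nayak [MN20] introduced a query model with a switching delay. Their results show that, for two arbitrary sets, $R$ rounds require about $\sqrt N+N/R^2$ calls, and that this is tight up to polylogarithmic factors.

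In this paper we prove three sharper or more general trade-offs, each with an algorithm and a matching lower bound. Theorem 1 gives the exact leading term for two sets with one common element and $R=o(N^{1/4})$. Theorem 2 treats sets of known sizes between $2r$ and $N/3$, with a separate budget for each oracle. Theorem 3 treats $s$ sets with one common element, a fixed order of visits, and $s^4\le R\le N^{1/4}$. There the optimum contains a factor $\log^2 s$, which no choice of order can remove.

Only calls and rounds are counted. Our algorithms keep a register for every pattern, and we make no claim about gates or space. All sets are black boxes; an explicitly given query set would need no oracle.

### A. Calls and Rounds

A call may be controlled, so phase oracles and bit oracles are equivalent. Operations that involve no oracle are free. A *round* is a stretch of the computation in which only one oracle is called. An algorithm uses at most $R$ rounds and $T$ calls on every run. By cutting it off, we may assume this also on inputs that violate the promise.

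Intermediate measurements are allowed, and the number of calls in a round may depend on their outcomes. The oracle of each round is chosen before the first call, possibly at random. For two sets this is no restriction, since the rounds alternate.

Errors in states are measured in Euclidean norm. We analyze each step on the ideal state and add the errors.

### B. Exact Search

If exactly $t\ge1$ of $B$ items are marked and $t$ is known, a uniformly random marked item can be found with certainty in $O(\sqrt{B/t})$ calls [BHMT02].

Consequently, if at most $Z\ge1$ items are marked, all of them can be *listed* with certainty in $O(\sqrt{BZ})$ calls [GW02]. Run the exact search for $t=\min(Z,B),\dots,1$, and each time test the result and remove it if it is marked. At most $t$ marked items remain before stage $t$, so none remains at the end. Copying the sorted list and running the procedure backwards leaves no garbage, so listing can be used in superposition.

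We also use the Chernoff bound: a sum of independent indicators with mean at most $\nu$ reaches $B\ge6\nu$ with probability at most $2^{-B}$.

## II. ANALYZING A SINGLE ROUND

Give each pattern its own register, and fix a projector $\Pi$ on the register space. A register is *flagged* when it is in the range of $\Pi$. The first lemma lets one round act on the register of an unknown pattern $x$.

**Lemma 1** *Let the registers be in a product state $\bigotimes_y\psi_y$ with $\sum_y\|\Pi\psi_y\|^2\le\nu$, and let $0<\eta\le1/2$. Suppose that $x\in K$ and that $\Pi\psi_y=0$ for all other $y\in K$. Then $O(\sqrt{\nu+\log(1/\eta)})$ calls to $I_K$ suffice for either of the following tasks:*

*(a) applying $I-2\Pi$ to register $x$ alone, with error at most $\eta$;*

*(b) outputting $x$ with probability at least $\|\Pi\psi_x\|^2-\eta$.*

**Proof of Lemma 1** Let $B=\lceil6\nu+2\log_2(2/\eta)\rceil$. The component with more than $B$ flags has norm at most $\eta/2$. On the remaining component, list the flagged members of $K$, with $Z=1$. The list is $\{x\}$ if register $x$ is flagged, and is empty otherwise. For (a), flip the sign when the list is nonempty, and erase the list. For (b), measure it. □

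The lower bounds use the adversary method [Amb02], in the following form. Fix a distribution on inputs, and fix the order of the oracles so that the average success probability does not decrease. Defer all measurements, and pad each round to $T$ *slots*, each holding a call controlled by the measurement record. On every input, the probabilities that the slots are active sum to at most $T$.

The *type* of a pattern records which sets contain it. Let $X$ be the intersection of the sets. *Version* $\tau$ of the input is obtained by giving every member of $X$ the type $\tau$. Let $\Psi_\tau$ be the direct sum, over the original inputs, of the algorithm's states on version $\tau$, weighted by the square roots of the input probabilities. Let $P_t$ project onto the event that slot $t$ is active with an address in $X$, and put $a_\tau(t)=\|P_t\Psi_\tau\|$ just before that slot. We write $\langle\cdot,\cdot\rangle$ for the real part of the inner product.

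**Lemma 2** *The quantity $\langle\Psi_\sigma,\Psi_\tau\rangle$ is initially 1. It changes only at slots that call a set on which $\sigma$ and $\tau$ disagree, and then by at most $2a_\sigma(t)a_\tau(t)$.*

**Proof of Lemma 2** At such a slot the two unitaries satisfy $O_\sigma^\dagger O_\tau=I-2P_t$, and the Cauchy–Schwarz inequality applies. At all other steps they coincide. □

## III. INTERSECTION OF TWO SETS IN $R$ ROUNDS

Suppose that $K\cap M=\{x\}$. We run the alternating-reflection protocol for AND of Jain, Radhakrishnan and Sen (see [BGK+18, Sec. 8]) on all patterns at once. Only register $x$ ever moves, so Lemma 1 makes the reflections cheap.

**Algorithm 1** Two-Set Intersection

*Given: Oracles $I_K$ and $I_M$, and $R\ge2$*

*Denote: Unit vectors $u_0,u_1\in\mathbb R^2$ at angle $\phi$. Even rounds call $I_M$ and have axis $u_0$. Odd rounds call $I_K$ and have axis $u_1$.*

1. In round 1, put register $y$ in state $u_1$ if $y\in K$, and in state $u_0$ otherwise.
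2. In rounds $2,\dots,R-1$, apply Lemma 1(a), with $\Pi$ projecting onto the line orthogonal to the axis.
3. In round $R$, apply Lemma 1(b) in the same way.

Every other member of the set being called has its register on the axis, so Lemma 1 applies. We may take $\nu=1+N\phi^2$ for $I_K$ and $\nu=1+|K|\phi^2$ for $I_M$.

Place $u_0$ at angle $0$ and $u_1$ at angle $\phi$. Register $x$ passes through the angles $\phi,-\phi,3\phi,-3\phi,\dots$, so it enters round $i$ at angle $(i-1)\phi$ from the axis of that round. The ideal success probability is therefore

$$\sin^2((R-1)\phi).\tag{1}$$

We give two implementations of step 1.

### 1. Preparation for an Arbitrary Set

Following van Dam [vD98], put each register in $\cos\frac\phi2|0\rangle+\sin\frac\phi2|1\rangle$, and call $I_K$ on the address of every register holding 1. The resulting states $\cos\frac\phi2|0\rangle\pm\sin\frac\phi2|1\rangle$ are at angle $\phi$. By Bernstein's inequality, stopping after

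$$N\sin^2(\phi/2)+O\big(\phi\sqrt{N\log N}+\log N\big)\tag{2}$$

calls causes error at most $N^{-2}$.

### 2. Preparation for a Small Set

Suppose that there are at most $N$ patterns and that $|K|\le k$. We use the catalytic construction of Belovs and Yolcu [BY23]. Take $u_0=|0\rangle$. Let $\xi$ be the all-zero state, let $\xi_K$ be the desired state, and let $\xi_K^y$ be $\xi_K$ with register $y$ and all later registers reset to zero. Define

$$v_K=c_1\sum_{y\in K}|y\rangle\otimes\xi_K^y+c_0\sum_{y\notin K}|y\rangle\otimes\xi_K^y,$$

where $c_0,c_1>0$, $c_1^2=\frac{1-\cos\phi}{2}\sqrt{N/k}$ and $c_0^2=\frac{1-\cos\phi}{2}\sqrt{k/N}$. Then $\|v_K\|^2\le(1-\cos\phi)\sqrt{Nk}$. If $K$ and $K'$ differ in $d$ patterns, then

$$\langle v_K,v_{K'}\rangle-\langle I_Kv_K,I_{K'}v_{K'}\rangle=2c_0c_1\sum_{i=0}^{d-1}\cos^i\phi=1-\langle\xi_K,\xi_{K'}\rangle .$$

Thus the real vectors $\xi\oplus I_Kv_K$ have the same Gram matrix as the vectors $\xi_K\oplus v_K$. A single unitary $U$, independent of $K$, maps the former to the latter.

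Start from $L^{-1/2}(\xi\oplus\dots\oplus\xi\oplus v_K)$, with $L$ copies of $\xi$. One call on the last summand, followed by $U$, turns one copy of $\xi$ into $\xi_K$ and restores $v_K$. Do this $L$ times. If $v_K$ is omitted from the initial state, the same circuit produces $\xi_K$, tensored with a uniform index register, with error at most $2\|v_K\|/\sqrt L$. Error $1/10$ therefore costs

$$O\big(1+\phi^2\sqrt{Nk}\big)\tag{3}$$

calls.

## IV. ANALYSIS OF THE TWO-SET ALGORITHM

We write types as $11,10,01,00$, where the first bit refers to $K$.

**Theorem 1** *Let $K$ and $M$ be arbitrary sets with exactly one common element. An algorithm that finds it with probability at least $p$, using $R\ge2$ rounds and $T\le N$ calls, satisfies*

$$\arcsin\sqrt p\le2(R-1)\arcsin\sqrt{T/N}+\arcsin\sqrt{2/N}.\tag{4}$$

*For fixed $0<p<1$, uniformly in $R\ge2$, the least sufficient number of calls is*

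$$N\sin^2\frac{\arcsin\sqrt p}{2(R-1)}+O\left(\sqrt N+\frac{\sqrt{N\log N}}R\right).\tag{5}$$

**Proof of Theorem 1** Choose $x$ uniformly, and give every other pattern type $10$ or $01$ by an independent fair coin. The equal mixture of versions $10$ and $01$ is an input independent of $x$. Hence

$$\sum_t\big(a_{10}(t)^2+a_{01}(t)^2\big)\le2T/N,$$

and on either version the output is $x$ with probability at most $2/N$. By Lemma 2, $\langle\Psi_{10},\Psi_{01}\rangle\ge1-2T/N$ at all times. The angle between these two vectors never exceeds $\varphi=2\arcsin\sqrt{T/N}$.

A round of $I_K$ preserves the angle from $\Psi_{11}$ to $\Psi_{10}$. A round of $I_M$ preserves the angle from $\Psi_{11}$ to $\Psi_{01}$. The preserved angle is zero in round 1. By the triangle inequality it grows by at most $\varphi$ at each change of oracle. At the end, $\Psi_{11}$ is within angle $(R-1)\varphi$ of one of $\Psi_{10},\Psi_{01}$.

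If an event has probabilities $\sin^2a$ and $\sin^2b$ in two unit vectors, with $a,b\in[0,\pi/2]$, then their inner product is at most $\cos(a-b)$. Applying this to the event that the output is $x$ proves Eq. 4, and with it the lower bound in Eq. 5.

For the upper bound, first let $R\le\lceil N^{1/4}\rceil$. Run Alg. 1 with the first preparation, with $\eta=N^{-2}$, and with

$$\phi=\frac{\arcsin\sqrt{p+1/N}}{R-1}.$$

By Eq. 1 it succeeds with probability at least $p+1/N-2R\eta\ge p$ for large $N$. Rounds $2,\dots,R$ cost $O(R\sqrt{N\phi^2+\log N})=O(\sqrt N)$ calls. Adding Eq. 2 gives Eq. 5. For larger $R$, use only $\lceil N^{1/4}\rceil$ rounds, at a total cost of $O(\sqrt N)$. □

In the setting of [SEB] the two sets differ in size and in cost. The next theorem counts the calls $T_K$ and $T_M$ separately.

**Theorem 2** *Let the sizes $|K|=k$, $|M|=m$ and $|K\cap M|=r\ge1$ be known, with $2r\le k,m\le N/3$. For $R\ge2$ denote*

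$$F(k)=\sqrt{\frac Nr}+\frac{\sqrt{Nk}}{rR^2}.$$

*A common element can be found with probability $2/3$ in $R$ rounds with $(T_K,T_M)$ at most a constant times either of the pairs*

$$\big(F(k),\sqrt{k/r}\big),\qquad\big(\sqrt{m/r},F(m)\big).\tag{6}$$

*Conversely, the budgets of every such algorithm are, in both coordinates, at least a constant times one of these pairs.*

**Proof of Theorem 2** By symmetry, it suffices to attain the first pair. For $R=2$, draw $\lceil2k/r\rceil$ random members of $K$ by exact search. They miss $M$ with probability at most $e^{-2}$. Search among them for a member of $M$, with error $1/10$ [BBHT98].

For $R\ge3$ we may assume $R\le3(k/r)^{1/4}$, since more rounds do not change the order of $F(k)$. Keep each pattern independently with probability $1/r$. Exactly one common element is kept with probability at least $1/e$. Given this, Markov's inequality shows that, with probability at least $1/2$, at most $5N/r$ patterns and at most $5k/r$ members of $K$ are kept.

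Run Alg. 1 on the kept patterns for $R-1$ rounds, with the second preparation, $\phi=\pi/(2(R-2))$ and $\eta=1/(10R)$. In the event just described, it succeeds with probability at least $1/2$. By Eq. 3 and Lemma 1,

$$T_K=O\Big(\phi^2\sqrt{Nk}/r+R\sqrt{N\phi^2/r+\log R}\Big)=O(F(k)),$$

$$T_M=O\Big(R\sqrt{k\phi^2/r+\log R}\Big)=O(\sqrt{k/r}).$$

Run a constant number of independent copies within the same rounds, and test their outputs in rounds $R-1$ and $R$. This gives success probability $2/3$.

For the converse, choose a uniform input with the given sizes. In version $\tau\ne11$, conditionally on the modified input, $X$ is a uniform $r$-subset of the $n_\tau$ patterns of type $\tau$. Here $n_{10}=k$, $n_{01}=m$ and $n_{00}=N-k-m+2r\ge N/3$. With $n_{11}=r$, every type therefore satisfies

$$\sum_{t\text{ calling }K}a_\tau(t)^2\le T_K\,r/n_\tau,\tag{7}$$

and likewise for $M$.

Put $f_\tau=\langle\Psi_{11},\Psi_\tau\rangle$ for $\tau\ne11$. The output lies in $X$ with probability at least $2/3$ in version $11$, and at most $1/2$ in the others. Each $f_\tau$ must thus fall from 1 to at most $\sqrt{1/3}+\sqrt{1/6}<0.99$. Applied to $f_{10}$ and $f_{01}$, Lemma 2 and Eq. 7 give

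$$T_M=\Omega(\sqrt{k/r}),\qquad T_K=\Omega(\sqrt{m/r}).\tag{8}$$

Define $\alpha_K=T_K\sqrt{r/N}$ and $\beta_K=R\,(T_Kr/\sqrt{Nk})^{1/2}$, and define $\alpha_M,\beta_M$ symmetrically. By Lemma 2 and Eq. 7, the calls to $I_K$ change $f_{00}$ by $O(\alpha_K)$ in total absolute value, and $\|\Psi_{10}-\Psi_{00}\|=O(\beta_K/R)$ at all times. The symmetric statements hold for $M$. This gives four inequalities.

- Since $f_{00}$ must fall, $\alpha_K+\alpha_M=\Omega(1)$.
- The value $f_{01}$ moves only in rounds of $I_K$. In each of them its change differs from that of $f_{00}$ by $O(\beta_M/R)$. Hence $\alpha_K+\beta_M=\Omega(1)$.
- Symmetrically, $\beta_K+\alpha_M=\Omega(1)$.
- In a round of $I_K$ the value $f_{10}$ is constant, and $|f_{01}-f_{10}|=O((\beta_K+\beta_M)/R)$. Hence $\beta_K+\beta_M=\Omega(1)$.

Together they say that $\min(\alpha_K,\beta_K)+\min(\alpha_M,\beta_M)=\Omega(1)$. So $T_K=\Omega(F(k))$ or $T_M=\Omega(F(m))$. With Eq. 8, this proves the theorem. □

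**Observation 1** *Under the assumptions of Theorem 2, with $k\le m$, a total of $O(\sqrt{N/r})$ calls requires $\Omega((k/r)^{1/4})$ rounds. This order of rounds suffices, even with only $O(\sqrt{k/r})$ calls to the memory operator $I_M$.*

## V. INTERSECTION OF MANY SETS

Suppose that $K_1\cap\dots\cap K_s=\{x\}$. The *label* of a pattern $y\ne x$ is the least $j$ with $y\notin K_j$. We assign a state $u_j$ to label $j$. A round of $I_{K_t}$ will move register $x$ by a reflection that fixes every $u_j$ with $j\ne t$.

### A. The Register States

We use the binary tree factorization of prefix sums (see [DNPR10]). Take a complete binary tree with $\ell=\lceil\log_2s\rceil+1$ levels. A register has an orthonormal basis consisting of $|0\rangle$, $|\star\rangle$ and the nodes of the tree.

Let $w_j$ be $\ell^{-1/2}$ times the sum of the nodes on the path from the root to leaf $j$. The first $t$ leaves are the leaves of at most $\ell$ disjoint subtrees. Let $\sigma_t$ be $\ell^{-1/2}$ times the sum of their roots. Then $\|w_j\|=1$ and $\|\sigma_t\|\le1$. Moreover, $\langle\sigma_t,w_j\rangle$ is $1/\ell$ for $j\le t$ and $0$ otherwise. For $0<\epsilon\le1$ put

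$$u_j=\cos\epsilon\,|0\rangle+\sin\epsilon\,w_j,\qquad z(\gamma)=\cos\gamma\,|0\rangle+\sin\gamma\,|\star\rangle .$$

### B. One Pass Through the Oracles

Suppose that the registers of label $j$ hold $u_j$ and that register $x$ holds $z(\gamma)$. Let $\epsilon\le\gamma<\gamma'\le\min(\pi/2,\gamma+\epsilon/(2\ell))$. We move register $x$ to $z(\gamma')$ in $s$ rounds. Since $\cot\epsilon\le1/\epsilon$ and $\gamma'\le2\gamma$,

$$c:=\ell(\cos\gamma-\cos\gamma')\cot\epsilon\le\tfrac12\sin\gamma'\le\sin\gamma .$$

We may therefore define the unit vectors $z_s=z(\gamma')$ and

$$z_t=\cos\gamma\,|0\rangle-c\,\sigma_t+\sqrt{\sin^2\gamma-c^2\|\sigma_t\|^2}\;|\star\rangle\qquad(0\le t<s).$$

Then $z_0=z(\gamma)$, and for all $0\le t\le s$,

$$\langle z_t,u_j\rangle=\begin{cases}\cos\epsilon\cos\gamma',&j\le t,\\ \cos\epsilon\cos\gamma,&j>t.\end{cases}\tag{9}$$

In round $t$, let $\Pi$ project onto $z_t-z_{t-1}$, so that $I-2\Pi$ maps $z_{t-1}$ to $z_t$. By Eq. 9, $\Pi u_j=0$ for $j\ne t$. For any such $j$ we also get $\|\Pi u_t\|^2\le\|u_t-u_j\|^2\le2\epsilon^2$. No member of $K_t$ has label $t$, so Lemma 1(a) applies with $\nu=1+2N\epsilon^2$.

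**Algorithm 2** Many-Set Intersection

*Given: Oracles $I_{K_1},\dots,I_{K_s}$, and $0<\epsilon\le1$*

*Denote: $b=N\epsilon^2$*

1. Test $\lceil\sqrt N\rceil$ independent random patterns against all sets. Let $\pi_j$ be the fraction with label $j$.
2. Put every register in $z(\epsilon)$, and flag the orthogonal complement of $|0\rangle$. For $j=1,\dots,s$, list the flagged patterns that are outside $K_j$ and on no earlier list. Use $B=\lceil6b\rceil$ and $Z_j=\lceil6b(\pi_j+1/s)\rceil$.
3. Exchange $|\star\rangle$ and $w_j$ in each register on list $j$. Erase the lists in reverse order.
4. Apply at most $\lceil\pi\ell/\epsilon\rceil$ passes, raising $\gamma$ from $\epsilon$ to $\pi/2$.
5. Measure the registers, and output a pattern whose register holds $|\star\rangle$.

## VI. ANALYSIS OF THE MANY-SET ALGORITHM

The tree slows each pass by a factor of order $\log s$. The following lemma will show that this loss is unavoidable for every order of visits. It concerns a point that moves one coordinate at a time, while its deviation from the diagonal stays in a fixed ellipsoid. We write $e_j$ for the standard basis vectors of $\mathbb R^s$ and $\mathbf 1$ for their sum.

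**Lemma 3** *Let $s\ge2$, and let $\Gamma$ be a real positive semidefinite matrix with $\operatorname{tr}\Gamma\le s$. Suppose that $g(0),\dots,g(L)\in\mathbb R^s$ satisfy*

$$g(i)g(i)^{\mathsf T}\preceq\Gamma,\qquad g(i)-g(i-1)=\delta_i\,(e_{j_i}-\mathbf 1/s)$$

*for some reals $\delta_i$ and indices $j_i$. Then $\left|\sum_i\delta_i\right|=O(L/\log s+s)$.*

**Proof of Lemma 3** Taking traces gives $\|g(i)\|_2\le\sqrt s$. Hence $\|g(i)\|_1\le s$ and $|\delta_i|\le3\sqrt s$. Let $V_j=\{i:j_i=j\}$ and $J=\{j:|V_j|\le2L/s\}$, so that $|J|\ge s/2$. We construct a slowly varying function of time that equals 1 on $V_j$, and then sum by parts.

The power series of $1-\sqrt{1-z}$ has nonnegative coefficients that sum to 1. Therefore $1-\sqrt{1-\cos\omega}$ is the characteristic function of a symmetric distribution on $\mathbb Z$. Consider the random walk with these steps, killed before each step with probability $\kappa=s^{-1/4}/2$. Let $H(i)$ be its expected number of visits to $i$ when started at $0$, counting time zero. Its Fourier transform is

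$$\widehat H(\omega)=\frac1{\kappa+(1-\kappa)\sqrt{1-\cos\omega}} .$$

It follows that

$$\sum_iH(i)=2s^{1/4},\qquad 2(1-\cos\omega)\widehat H(\omega)^2\le8,\qquad H(0)\ge\frac1\pi\int_0^\pi\frac{d\omega}{\kappa+\omega}\ge\frac{\ln s}{4\pi}.\tag{10}$$

For $j\in J$, let $h_j(i)$ be the probability that the walk started at $i$ is ever in $V_j$. For $j\notin J$, put $h_j=0$. For $j\in J$ we have $h_j=1$ on $V_j$, and decomposing by the last visit to $V_j$ gives

$$h_j(i)=\sum_{t\in V_j}H(t-i)\,q_j(t).$$

Here $q_j(t)$ is the probability that the walk from $t$ never returns to $V_j$. It is at most the probability of never returning to $t$, which is $1/H(0)$.

The sets $V_j$ are disjoint, so Eq. 10 gives $\sum_jh_j(i)\le2s^{1/4}$. Put $Y(i)=h(i+1)-h(i)\in\mathbb R^s$. For every $\lambda\in\mathbb R^s$, Parseval's identity, Eq. 10 and disjointness give

$$\sum_{i\in\mathbb Z}(\lambda\cdot Y(i))^2\le8\sum_{j\in J}\lambda_j^2\sum_{t\in V_j}q_j(t)^2\le\frac{16L}{sH(0)^2}\|\lambda\|^2 .$$

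This bounds the operator norm of $\sum_iY(i)Y(i)^{\mathsf T}$. Consequently,

$$\sum_{i=1}^{L-1}|g(i)\cdot Y(i)|\le\Big(L\operatorname{tr}\Big[\Gamma\sum_iY(i)Y(i)^{\mathsf T}\Big]\Big)^{1/2}\le\frac{4L}{H(0)}.\tag{11}$$

The form of the increments of $g$ gives

$$\sum_{i=1}^Lh(i)\cdot\big(g(i)-g(i-1)\big)=\sum_{i:\,j_i\in J}\delta_i-\sum_{i=1}^L\frac{\delta_i}s\sum_jh_j(i).$$

By summation by parts and Eq. 11, the left side has absolute value at most $2s+4L/H(0)$. The last term on the right has absolute value at most $6Ls^{-1/4}$. Thus $\sum_{i:\,j_i\in J}\delta_i=O(L/\log s+s)$. Finally,

$$\frac{|J|}s\sum_i\delta_i=\sum_{i:\,j_i\in J}\delta_i-\sum_{j\in J}\big(g_j(L)-g_j(0)\big),$$

and the last sum has absolute value at most $2s$. □

**Theorem 3** *Let $s\ge2$ and $s^4\le R\le N^{1/4}$. Consider $R$-round algorithms, with the order of the oracles fixed in advance, that find the unique common element of $s$ sets with probability at least $2/3$. The least sufficient number of calls is*

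$$\Theta\left(\frac{s^{5/2}\log^2s\cdot N}{R^2}\right),\tag{12}$$

*with absolute implied constants.*

**Proof of Theorem 3** *Upper bound.* Put $\epsilon=8s\ell/R$. If $\epsilon>1$, then $s$ and $R$ are bounded by absolute constants, and we read all sets in full. Otherwise run Alg. 2, with $\eta=N^{-2}$ in Lemma 1. It uses at most $3s+s\lceil\pi\ell/\epsilon\rceil\le R$ rounds, in a fixed order.

We have $N\ge s^{16}$ and $b\ge s^2\sqrt N$. By Hoeffding's inequality, all $\pi_j$ are within $1/s$ of the true label frequencies, except with probability at most $2se^{-2\sqrt N/s^2}$. Given this, the Chernoff bound shows that the limits $B$ and $Z_j$ hold except on a component of squared norm at most $(s+1)2^{-\sqrt N}$.

The exchange in step 3 preserves the flags, so the lists are erased correctly. Ideally, the registers of label $j$ then hold $u_j$ and register $x$ holds $z(\epsilon)$. After step 4, register $x$ holds $|\star\rangle$ and all others are orthogonal to $|\star\rangle$. All errors together give a failure probability below $1/3$.

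Step 1 costs $O(s\sqrt N)$ calls. Since $\sum_jZ_j=O(b)$, steps 2 and 3 cost $O(\sum_j\sqrt{BZ_j})=O(b\sqrt s)$. Step 4 costs $O(R\sqrt b)=O(s\ell\sqrt N)$. As $\sqrt N\le N/R^2$, the total is $O(b\sqrt s)$, which is Eq. 12.

*Lower bound.* Choose $x$ uniformly. Remove each other pattern from exactly one set, chosen uniformly and independently. Let $\Psi_*$ correspond to this input, and let $\Psi_j$ correspond to the version in which $x$ is missing from $K_j$ only. The uniform mixture of the versions $j$ is independent of $x$, so

$$\sum_t\sum_ja_j(t)^2\le sT/N .$$

Let $G_{jj'}=\langle\Psi_j,\Psi_{j'}\rangle$. By Lemma 2, a slot calling $K_j$ changes only row and column $j$ of $G$. The absolute changes of the entries sum to at most

$$4a_j\sum_{j'\ne j}a_{j'}\le4\sqrt s\,a_j\Big(\sum_{j'\ne j}a_{j'}^2\Big)^{1/2}\le2\sqrt s\sum_{j'}a_{j'}^2 .$$

Over the whole computation they sum to at most $s^2\rho^2$, where

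$$\rho^2=\frac{2T}{\sqrt s\,N}.\tag{13}$$

Let $\overline\Psi$ be the average of the $\Psi_j$, and let $\Gamma(i)$ be the real Gram matrix of the vectors $\Psi_j-\overline\Psi$ after round $i$. Then $\Gamma=CGC$ for the projector $C=I-\mathbf 1\mathbf 1^{\mathsf T}/s$. Hence

$$\operatorname{tr}\Gamma(i)=\frac1s\sum_{j,j'}(1-G_{jj'})\le s\rho^2,\qquad\sum_i\|\Gamma(i)-\Gamma(i-1)\|\le s^2\rho^2,\tag{14}$$

where the norm is the operator norm.

Put $f_j(i)=\langle\Psi_*,\Psi_j\rangle$ after round $i$, and $g(i)=Cf(i)$. For real $\lambda$ we have $\lambda\cdot g=\langle\Psi_*,\sum_j\lambda_j(\Psi_j-\overline\Psi)\rangle$, so $g(i)g(i)^{\mathsf T}\preceq\Gamma(i)$. If round $i$ calls $K_{j_i}$, it changes only coordinate $j_i$ of $f$, by some amount $\delta_i$. Thus $g$ has increments of the form in Lemma 3, and $|\delta_i|\le3\rho\sqrt s$.

The output is $x$ with probability at least $2/3$ in $\Psi_*$, and with average probability at most $1/N$ in the $\Psi_j$. The average of the $f_j(R)$ is therefore at most $\sqrt{1/3}+N^{-1/2}<3/4$, which gives

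$$\Big|\sum_{i=1}^R\delta_i\Big|\ge s/4.\tag{15}$$

Divide the times $0,\dots,R$ greedily into intervals. An interval starting at $i_0$ continues as long as $\|\Gamma(i)-\Gamma(i_0)\|\le\rho^2$. By Eq. 14 there are at most $s^2+1$ intervals. Within one interval,

$$g(i)g(i)^{\mathsf T}\preceq\Gamma(i_0)+\rho^2I,$$

and the matrix on the right has trace at most $2s\rho^2$. Apply Lemma 3 to $g/(\sqrt2\rho)$ on each interval, and bound the steps between intervals by $3\rho\sqrt s$ each. With Eq. 15 this yields

$$s/4\le O\big(\rho R/\log s+\rho s^3\big)=O(\rho R/\log s),$$

because $R\ge s^4$. Hence $\rho=\Omega(s\log s/R)$, and Eq. 13 proves the theorem. □

## VII. COMPARISON TO PREVIOUS WORK

The closest work is that of Magniez and Nayak [MN20]. They study disjointness of two arbitrary sets, with the same number of calls in every round. The shape $\sqrt N+N/R^2$, up to polylogarithmic factors, is theirs. Theorem 1 removes these factors for a unique common element and identifies the leading constant, including its dependence on $p$ and its value for each constant $R$. Theorems 2 and 3 add the dependence on set sizes, on separate budgets, and on the number of sets.

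The round-by-round comparison in the proof of Theorem 1 descends from the communication lower bound of [JRS03]. Communication itself obeys a different trade-off: $R\le\sqrt N$ messages require about $N/R$ qubits, up to polylogarithmic factors [BGK+18].

The alternating iterator of [SEB], also analyzed by Tulsi [Tul12], uses $\Theta(\sqrt{N/r})$ rounds. For $r=1$, the algorithm of [Gro02] uses $O(\sqrt k)$ rounds. Observation 1 lowers this to the optimal $O(k^{1/4})$ with the same order of calls, although with a much larger workspace. Oracles with different costs are studied in [KLL15], and algorithms for many sets are given in [DLM26, MZL26]. These works do not restrict the number of rounds.

The logarithm in Lemma 3 is related to the logarithmic norm of triangular truncation [KP70], which corresponds to visiting each coordinate once. The hitting probabilities in our proof handle arbitrary repeated visits. The last-visit decomposition is a standard tool for random walks.

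## VIII. NUMERICAL EXAMPLES

The table gives the limit of the optimal $T/N$ as $N\to\infty$, computed from Eq. 5. In the last row, $p\to1$ is taken afterwards.

| | $R=2$ | $R=3$ | $R=4$ | $R=5$ | $R=10$ |
|---|---|---|---|---|---|
| $p=3/4$ | 0.2500 | 0.0670 | 0.0302 | 0.0170 | 0.0034 |
| $p\to1$ | 0.5000 | 0.1464 | 0.0670 | 0.0381 | 0.0076 |

With two rounds and $p\to1$, finding the common element costs $N/2$ calls to leading order, as much as learning all of $K$ by the method of [vD98]. A third round lowers the cost to $(2-\sqrt2)N/4$.

## IX. CONCLUSIONS

We have determined how far the alternation in quantum set intersection can be reduced. For two sets with one common element and $R=o(N^{1/4})$, the number of calls follows an exact sine law to leading order. For known sizes between $2r$ and $N/3$, one algorithm and its mirror image are optimal up to constants for all pairs of budgets. For $s$ sets visited in a fixed order, in the range of Theorem 3, the cost carries the factor $s^{5/2}\log^2s$. Our lower bound for many sets does not cover algorithms that choose the next oracle according to measurement outcomes, and we leave that case open.
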